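# Computing spectral bounds for the maximum cut problem: tight exponents under SETH

Claude

*Autonomous unpublished manuscript*

**Keywords:** maximum cut, eigenvalue bounds, fixed-rank quadratic optimization, fine-grained complexity

## 1 Introduction

Consider an undirected graph on $n$ nodes with edge weights $w_{ij}$, and let $W$ be its weight matrix, with zero diagonal. Encoding a cut by a sign vector, the maximum cut problem asks for

$$w^*=\max_{y\in\{-1,1\}^n}\ \frac12\sum_{i<j}w_{ij}-\frac14\,y^tWy .$$

Take $u\in\mathbb R^n$ with $\sum_iu_i=0$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $W+\mathrm{Diag}(u)$. Replacing $y^tWy$ by $n\lambda_1$ gives an upper bound on $w^*$. For the best $u$ this is the bound of Delorme and Poljak [6], which equals the value of the semidefinite relaxation used by Goemans and Williamson [12].

Ben-Ameur and Neto [2] sharpened it as follows. If $d_j$ is the distance from $\{-1,1\}^n$ to the span of the first $j$ eigenvectors, then for every $k<n$

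$$w^*\le U_k:=\frac12\sum_{i<j}w_{ij}-\frac n4\lambda_1-\frac14\sum_{j=1}^kd_j^2(\lambda_{j+1}-\lambda_j). \tag{1}$$

They showed that computing $d_{n-1}$ is NP-hard, whereas $U_k$ is computable in polynomial time for fixed $k$. How many terms of (1) can be used therefore depends on the degree of this polynomial.

For an $n\times k$ matrix $A$ with rows $a_1,\dots,a_n$, put

$$\nu(A)=\max_{y\in\{-1,1\}^n}\|A^ty\|=\max_{\|\theta\|=1}\sum_{i=1}^n|\langle a_i,\theta\rangle| . \tag{2}$$

If the columns of $A$ are the first $k$ orthonormal eigenvectors, then $d_k^2=n-\nu(A)^2$. Problem (2) is the maximization of a convex quadratic form of rank $k$ over the cube, and is also known as $L_1$ principal component analysis [16]. For $k\ge3$ it is solved in $O(n^{k-1})$ arithmetic operations by visiting all the cells of the arrangement of the hyperplanes $a_i^\perp$ [1, 7]. One could hope to do better, since exhaustive search can be beaten for maximum cut with small weights [18].

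We show that the exponent $k-1$ cannot be lowered for any $k\ge 3$, under the following hypothesis.

**(H)** *For every $\varepsilon>0$ there is $q$ such that Max-$q$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$.*

An instance of Max-$q$-SAT is a set of clauses with at most $q$ literals each. We write OPT for the largest number of them that can be satisfied together. The Strong Exponential Time Hypothesis (SETH) [13] is the same statement for $q$-SAT, so it implies (H).

**Proposition 1.1.** *Assume (H), and fix $k\ge3$ and $\varepsilon>0$. None of the following can be done in time $O(n^{k-1-\varepsilon})$.*

*(i) Given a rational $n\times k$ matrix $A$ with entries of $O(\log n)$ bits, compute $\nu(A)$ with relative error $n^{-2}$.*

*(ii) Given such a matrix, compute the squared distance from $\{-1,1\}^n$ to its column space with additive error $1/n$.*

*(iii) For $k\ge4$, given a graph with nonnegative integer weights of size $O(n^{12})$, compute $d_k^2$ with additive error $1/n$, or compute $U_k$ with additive error at most the largest weight. Here the algorithm may use any $u$ with $\sum_iu_i=0$ and $\lambda_1(W+\mathrm{Diag}(u))\ge\lambda_1(W)$, for instance $u=0$ or an optimal $u$.*

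Under (H) we also determine the trade-off between the exponents of size and accuracy when (2) is solved approximately. Under SETH we obtain the right exponent for small linear rank, asymptotically, and the exact exponent of several classical problems on arrangements in every fixed dimension $D\ge2$.

Earlier hardness results leave these exponents open.

- For unbounded $k$, approximating $\nu^2$ within a ratio better than $2/\pi$ is NP-hard [3].
- With the dimension as parameter, W[1]-hardness is known for norm maximization over polytopes given by inequalities [15] and for zonotope containment [10]. We believe it has recently been announced for (2) as well, and claim no novelty for bounds of the form $n^{\Omega(k)}$.
- In fixed dimension, the evidence for the optimality of arrangement algorithms has come from 3SUM-hardness in the plane [11] and from restricted models of computation [8].
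- The tight SETH bound for the furthest pair problem [17] needs a dimension tending to infinity.

To our knowledge, no tight bound for (2) had been derived from a satisfiability hypothesis.

Section 2 contains the encoding on which everything rests. Section 3 turns it into a configuration of unit vectors, and Section 4 proves Proposition 1.1 and treats approximations. Large ranks are considered in Section 5 and other problems on arrangements in Section 6. Section 7 lists some open questions.

## 2 Reading a clause from one linear form

We want to store $N$ Boolean variables in $D$ integers of barely more than $N/D$ bits each. Every clause should be readable from one linear combination of these integers with bounded coefficients. Such a combination is hardly longer than a single one of them, so most digits get mixed. We leave a small fraction of the digits empty, and shift the integers so that the digits of interest face empty ones. The idea is akin to interference alignment in information theory [4].

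A *test* is a pair $(\ell,S)$, where $\ell$ is a nonzero linear form on $\mathbb R^D$ with nonnegative integer coefficients and $S$ is a finite set of integers. A point $z$ *passes* it if $\ell(z)\in S$. We identify a form with its vector of coefficients.

**Proposition 2.1.** *For $q\ge2$ and rational $0<\eta\le1$ there is an integer $C$ with the following property. Let $D\ge1$, and let $m$ clauses with at most $q$ literals on $N$ variables be given. Put $H=\lceil C\,2^{(1+\eta)N/D}\rceil$. In time $H\cdot\mathrm{poly}(N,m,D)$ one can construct a set $S_0$, and a test $(\ell_c,S_c)$ for each clause $c$, such that:*

- *$S_0$ and all $S_c$ are contained in $\{0,\dots,H\}$;*
- *$\ell_c$ has at most $q$ nonzero coefficients, each at most $C$;*
- *every $z\in S_0^D$ represents an assignment, and every assignment is represented;*
- *a point $z\in S_0^D$ passes $(\ell_c,S_c)$ if and only if its assignment satisfies $c$.*

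*Proof.* Let $\eta'=\eta/3$. Fix $q^2$ distinct primes larger than $q$ whose reciprocals sum to at most $\eta'$, and let $T$ be their product. Put

$$\beta=\Big\lceil\frac{\log_2q}{\eta'}\Big\rceil,\qquad B=q2^\beta,\qquad b=\Big\lceil\frac ND\Big\rceil,\qquad L=\Big\lceil\frac b{(1-\eta')\beta}\Big\rceil .$$

Call an integer $r$ *free* if $1\le r\le L$ and none of the chosen primes divides $r$. There are at least $(1-\eta')L\ge b/\beta$ free integers. Let $S_0$ consist of the numbers $\sum_{r\text{ free}}x_rB^r$ with $0\le x_r<2^\beta$. The digits $x_r$ of such a number carry at least $b$ bits. Split the variables into $D$ blocks of size at most $b$, and store block $i$ in these bits of $z_i$.

Let a clause $c$ involve the distinct blocks $i_0,\dots,i_{g-1}$, where $g\le q$. Consider a variable of $c$, stored in digit $r$ of $z_{i_h}$, and an index $h'\ne h$. Allot to each such pair its own prime $p$, and impose

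$$r+(h-h')s\equiv0\pmod p . \tag{3}$$

At most $q(q-1)$ primes are needed, and $0<|h-h'|<p$. By the Chinese remainder theorem the congruences (3) have a common solution $0\le s<T$. Define

$$\ell_c(z)=\sum_{h=0}^{g-1}B^{hs}z_{i_h}.$$

For $z\in S_0^D$ this addition produces no carry in base $B$, because it adds at most $q$ digits smaller than $2^\beta$. The digit of $\ell_c(z)$ in position $r+hs$ is thus the sum over $h'$ of the digits of $z_{i_{h'}}$ in position $r+(h-h')s$. By (3) this position is not free when $h'\neq h$, so only digit $r$ of $z_{i_h}$ remains.

Hence each variable of $c$ can be read at a known place in $\ell_c(z)$. Let $S_c$ consist of the integers in $[0,B^{L+qT+1})$ for which the values read at these places satisfy $c$. Finally $\log_2B\le(1+\eta')\beta$, so

$$\log_2B^{L+qT+1}\le\frac{1+\eta'}{1-\eta'}\,b+O(1)\le(1+\eta)\frac ND+O(1),$$

where the constants depend only on $q$ and $\eta$. It remains to take $C\ge B^{qT}$ large enough. $\square$

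## 3 From linear forms to unit vectors

In a distance problem the quadratic form is an orthogonal projection. For Proposition 1.1(iii) we must also control the optimal diagonal. Both needs are met by unit vectors that form a tight frame.

**Proposition 3.1.** *Fix $k\ge3$, $q\ge2$ and a rational $0<\eta\le1$. With every instance of Max-$q$-SAT on a large number $N$ of variables one can associate a real $n\times k$ matrix $A$ and reals $\mu_0,\mu_1$ such that, as $N\to\infty$:*

- *$n=O(2^{(1+5\eta)N/(k-1)})$;*
- *the rows of $A$ are unit vectors, they come in opposite pairs, and $A^tA=\frac nkI$;*
- *$\nu(A)^2=\mu_0+\mu_1(\mathrm{OPT}+o(1))$, and $\mu_1\to\infty$.*

*For every fixed $c$, the entries of $A$ and $\mu_0,\mu_1$ can be computed with error $n^{-c}$ in time $n^{1+o(1)}$.*

*Proof.* Let $D=k-1$ and apply Proposition 2.1. Fix an even integer $K>3+2/\eta$ and, keeping $H$ unchanged, enlarge $C$ so that $C\ge K$. Implied constants depend only on $k,q,\eta$. Note that $m=N^{O(1)}$.

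**Step 1: a smooth even objective.** Translate the encoding by $DH\mathbf 1$, replacing $S_0$ by $S_0+DH$ and $S_c$ by $S_c+DH\ell_c(\mathbf 1)$. Call the points of the new set $S_0^D$ *codewords*. Give weight $1$ to the clause tests. Give weight $m+1$ to the following $D+1$ *heavy* tests:

$$(z_i,\,S_0)\quad(1\le i\le D),\qquad\big(z_1+\dots+z_D,\ \{D^2H,\dots,D(D+1)H\}\big).$$

Then replace the set $S$ of every test by $S\cup(-S)$.

The integer points passing all heavy tests are exactly the codewords and their opposites. Indeed their coordinates have absolute values in $[DH,(D+1)H]$, and mixed signs would give $|\sum_iz_i|<D^2H$.

Let $\mathcal L$ be the set of all nonzero forms with coefficients in $\{0,\dots,C\}$. Put $r=1/(4DC)$ and $\chi(t)=\max(0,1-t^2/r^2)^3$. Define

$$F_\ell(t)=\sum_{\text{tests }(\ell,S)}\text{weight}\cdot\sum_{s\in S}\chi(t-s),\qquad\Phi(z)=\sum_{\ell\in\mathcal L}F_\ell(\ell(z)).$$

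Each $F_\ell$ is even and twice continuously differentiable, with $F_\ell(0)=0$ and $|F_\ell''|=O(m)$. We claim that

$$\max_{z\in\mathbb R^D}\Phi(z)=\Phi^*:=(D+1)(m+1)+\mathrm{OPT}. \tag{4}$$

An optimal codeword attains $\Phi^*$. Conversely, suppose $\Phi(z)\ge(D+1)(m+1)$. Then every heavy test contributes, so $z$ lies within $r$ of an integer point $z^\circ$ in each coordinate. Hence $|\ell(z)-\ell(z^\circ)|\le1/4$ for all $\ell\in\mathcal L$, and a test can contribute at $z$ only if $z^\circ$ passes it. Thus $\pm z^\circ$ is a codeword and $\Phi(z)\le\Phi(z^\circ)\le\Phi^*$.

**Step 2: the Euclidean norm as a sum of univariate functions.** The number $H_1=D(D+1)CH$ bounds $\ell(z)$ for all $\ell\in\mathcal L$ and all codewords $z$. Put

$$\rho=H_1^{-\eta},\qquad\sigma=\rho/H_1,\qquad\delta=\sigma^2\rho,\qquad R=\frac1{\sigma\rho}=H_1^{1+2\eta}.$$

Then $m\rho=o(1)$, $R^{-2}=\rho\delta$ and $\rho^K=o(\delta)$.

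Let $G=\sum_{\ell\in\mathcal L}\ell\ell^t$ and $v_\ell=G^{-1/2}\ell$, so that $\sum_\ell\langle v_\ell,x\rangle^2=\|x\|^2$ on $\mathbb R^D$.

For $1\le i\le K$, the powers $\langle v_\ell,x\rangle^i$ span the homogeneous polynomials of degree $i$. To see this, apply to $\langle G^{-1/2}\ell,x\rangle^i$ a linear functional that annihilates all these powers. The result is a polynomial of degree at most $C$ in $\ell$ which vanishes on $\{0,\dots,C\}^D$. This polynomial is zero, and so is the functional.

Taylor expansion therefore gives fixed even polynomials $g_\ell(t)=t^2/2+O(t^4)$ with

$$1+\sum_\ell g_\ell(\langle v_\ell,x\rangle)=\sqrt{1+\|x\|^2}+O(\|x\|^K)\qquad(x\to0).$$

Set $\psi_\ell(t)=g_\ell(t)+\delta F_\ell(t/\sigma)$. This function is even and vanishes at $0$, and $\psi_\ell''=1+o(1)$ uniformly on $[-\sqrt\rho,\sqrt\rho]$. For $\|x\|=O(\rho)$ we have

$$1+\sum_\ell\psi_\ell(\langle v_\ell,x\rangle)=\sqrt{1+\|x\|^2}+\delta\,\Phi(G^{-1/2}x/\sigma)+o(\delta). \tag{5}$$

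**Step 3: a first family of vectors.** Write $\mathbb R^k=\mathbb R\times\mathbb R^D$ and $e_0=(1,0)$. For $\ell\in\mathcal L$ and an interval $J\subset[-2\rho,2\rho]$, let

$$a_{\ell,J}=\frac R2\int_J(-t,\,v_\ell)\,\psi_\ell''(t)\,dt .$$

Its norm is $\Theta(R|J|)$ and varies continuously with the endpoints of $J$. Starting from $0$, cut consecutive intervals with $\big|\|a_{\ell,J}\|-1\big|\le R^{-2}$ until a point $T_\ell\in[\rho,2\rho]$ is reached. Add the opposite intervals $-J$. The *first family* consists of the vectors $a_{\ell,J}/\|a_{\ell,J}\|$. It has $n_1=O(R\rho)$ members.

Let $\bar\psi_\ell$ equal $\psi_\ell$ on $[-T_\ell,T_\ell]$ and continue along the tangents outside. Then

$$\frac12\int_{-T_\ell}^{T_\ell}|s-t|\,\psi_\ell''(t)\,dt=\bar\psi_\ell(s)+c_\ell,\qquad c_\ell=\int_0^{T_\ell}t\,\psi_\ell''(t)\,dt=O(\rho^2),$$

because both sides are even, agree at $0$ and have the same second derivative.

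For $s=\langle v_\ell,x\rangle$ we have $|\langle a_{\ell,J},(1,x)\rangle|=\frac R2\int_J|s-t|\psi_\ell''(t)\,dt$, unless $s$ is interior to $J$. In that case the two sides differ by $O(R|J|^2)=O(1/R)$. For $\|x\|\le1$, normalizing the vectors adds a total error $O(n_1R^{-2})=O(1/R)$. Hence

$$\sum_{a\in\text{first family}}|\langle a,(1,x)\rangle|=R\sum_\ell\big(\bar\psi_\ell(\langle v_\ell,x\rangle)+c_\ell\big)+O(1/R). \tag{6}$$

Replacing $J$ by $-J$ only changes the sign of the first coordinate. So $\sum aa^t$ over the first family is block diagonal, with a scalar block $m_0$ and a block $M_1$ of order $D$. They satisfy $m_0+\operatorname{tr}M_1=n_1$.

**Step 4: completion to a tight frame.** Consider the $D(D-1)$ orthonormal pairs $(p,p')$ in $\mathbb R^D$ given by

$$(e_i,e_j)\quad\text{and}\quad\Big(\frac{e_i+e_j}{\sqrt2},\frac{e_i-e_j}{\sqrt2}\Big),\qquad i<j .$$

Give each pair a parameter $s\in(-1,1)$, and form the four unit vectors

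$$\pm\sqrt{\tfrac{1+s}2}\,p\pm\sqrt{\tfrac{1-s}2}\,p'.$$

Let $\Gamma$ be the list of all these vectors. The average of $gg^t$ over $g\in\Gamma$ is $I/D$ plus the average over the pairs of $\frac s2(pp^t-p'p'^t)$. The matrices $pp^t-p'p'^t$ span the symmetric matrices of trace zero. So every symmetric $\Sigma=I/D+O(\rho)$ of trace one is obtained as the average of $gg^t$, with parameters $s=O(\rho)$ that are fixed linear functions of $\Sigma-I/D$.

Take a multiple $n_0$ of $2|\Gamma|$ with $n_0=(1+\sqrt\rho)R\sqrt k+O(1)$, and let $n'=n_0+n_1$. Define $\kappa_0$, $\tau$ and $\Sigma$ by

$$n_0\kappa_0=R\Big(1-\sum_\ell c_\ell\Big),\qquad n_0(\kappa_0^2+\tau^2)=\frac{n'}k-m_0,\qquad n_0(1-\kappa_0^2-\tau^2)\,\Sigma=\frac{n'}kI-M_1 .$$

Then $\kappa_0\to1/\sqrt k$ and $\tau^2=\frac2k\sqrt\rho+O(\rho)>0$. Taking traces shows that $\operatorname{tr}\Sigma=1$, and $\Sigma=I/D+O(\rho)$. Choose $\Gamma$ for this $\Sigma$.

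The *second family* has $n_0$ members. They are the vectors $(\kappa,\sqrt{1-\kappa^2}\,g)$ with $\kappa=\kappa_0\pm\tau$ and $g\in\Gamma$, all taken with the same multiplicity. Since $\Gamma$ is symmetric, they sum to $R(1-\sum_\ell c_\ell)e_0$. The two families together are $n'$ unit vectors with $\sum aa^t=\frac{n'}kI$.

**Step 5: the maximum.** Let $h(\theta)=\sum|\langle a,\theta\rangle|$, the sum being over both families. Write $\theta=(\theta_0,\theta')$. On the unit sphere, $h/R$ converges uniformly to

$$h_\infty(\theta)=\frac1{|\Gamma_0|}\sum_{g\in\Gamma_0}\big|\theta_0+\sqrt D\,\langle g,\theta'\rangle\big|,$$

where $\Gamma_0$ is the list obtained with all parameters zero. Its members are the vectors $\pm e_i$ and $(\pm e_i\pm e_j)/\sqrt2$.

The squares of the terms average to $1$. So $h_\infty\le1$, with equality only if all terms equal $1$. In that case, comparing $g$ with $-g$ gives $\theta'=0$ or $\theta_0=0$. The latter would require $|\theta_1|=|\theta_2|=|\theta_1+\theta_2|/\sqrt2=1/\sqrt D$, which is impossible. Thus $\pm e_0$ are the only maximizers of $h_\infty$.

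By compactness, for large $N$ the maximum of $h$ is attained at some

$$\theta=\frac{(1,x)}{\sqrt{1+\|x\|^2}}\qquad\text{with }\|x\|\le\frac1{2\sqrt D}.$$

For such $x$, every vector of the second family has positive inner product with $(1,x)$. Adding their contribution to (6) gives

$$\frac{h(1,x)}R=1+\sum_\ell\bar\psi_\ell(\langle v_\ell,x\rangle)+o(\delta). \tag{7}$$

Suppose first that $\|x\|\ge9|\mathcal L|\rho$. Since $\bar\psi_\ell(s)\le3\rho|s|$ and $\|v_\ell\|\le1$, the sum in (7) is at most $\|x\|^2/3\le\sqrt{1+\|x\|^2}-1$. Hence $h(\theta)/R\le1+o(\delta)$.

Suppose next that $\|x\|\le9|\mathcal L|\rho$. By convexity $\bar\psi_\ell\le\psi_\ell$ on $[-\sqrt\rho,\sqrt\rho]$. So (4), (5) and (7) give $h(\theta)/R\le1+\delta(\Phi^*+o(1))$.

Finally take $x=\sigma G^{1/2}z$ for an optimal codeword $z$. Then $|\langle v_\ell,x\rangle|=\sigma\ell(z)\le\rho$ for all $\ell$, so $\bar\psi_\ell$ may be replaced by $\psi_\ell$ in (7). Since $\Phi^*\|x\|^2=O(m\rho^2)=o(1)$, equation (5) shows that the last upper bound is attained. We have proved

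$$\max_{\|\theta\|=1}h(\theta)=R\big(1+\delta(\Phi^*+o(1))\big).$$

Let the rows of $A$ be the $n'$ vectors and their opposites. Then $n=2n'=\Theta(H_1^{1+2\eta})$, which is within the stated bound. Using $R^2\delta=1/\rho$ we get

$$\nu(A)^2=4R^2+\frac8\rho\,(\Phi^*+o(1)).$$

So we take $\mu_1=8/\rho$ and $\mu_0=4R^2+\mu_1(D+1)(m+1)$.

**Step 6: computation.** The vectors $v_\ell$ and the polynomials $g_\ell$ are fixed, and the latter can be chosen with algebraic coefficients. The integrals defining $a_{\ell,J}$ are given by the primitives $\psi_\ell'$ and $t\psi_\ell'-\psi_\ell$, which are evaluated by looking up the tests. Dyadic endpoints for each interval are found by $O(\log n)$ bisection steps. All other quantities come from arithmetic operations and roots on numbers of polynomial size, so a working precision of $O(\log n)$ bits suffices. The total time is $n\cdot\mathrm{poly}(N)=n^{1+o(1)}$. $\square$

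## 4 On computing the spectral bounds: exact and approximate complexity

The matrices just built define graphs on which (1) is exact.

**Proposition 4.1.** *Fix $k$, and let $A$ be an $n\times k$ matrix whose rows are unit vectors in opposite pairs, with $A^tA=\frac nkI$. Let $\widetilde W$ be a weight matrix with*

$$\big|\tilde w_{ij}-(1-\langle a_i,a_j\rangle)\big|\le2n^{-12}\qquad\text{for all } i,j .$$

*Let $u$ satisfy $\sum_iu_i=0$ and $\lambda_1(\widetilde W+\mathrm{Diag}(u))\ge\lambda_1(\widetilde W)$. Then, for $\widetilde W$ and $u$,*

$$d_k^2=n-\frac kn\nu(A)^2+O(n^{-4}),$$

*and both $U_k$ and $w^*$ equal $\frac14(n^2+\nu(A)^2)+O(n^{-3})$.*

*Proof.* First consider $W=\mathbf 1\mathbf 1^t-AA^t$ and $u=0$. This matrix has zero diagonal, and $A^t\mathbf 1=0$. Its eigenvalues are $-n/k$ on the column space of $A$, $n$ on $\mathbf 1$, and $0$ elsewhere. The projection on the column space is $\frac knAA^t$, so $d_k^2=n-\frac kn\nu^2$ and

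$$U_k=\frac{n^2}4+\frac{n^2}{4k}-\frac n{4k}d_k^2=\frac{n^2+\nu^2}4 .$$

The cut $y$ has weight $\frac14\big(n^2-(\mathbf 1^ty)^2+\|A^ty\|^2\big)$. Some maximizer in (2) gives opposite signs to the two rows of each pair, and so has $\mathbf 1^ty=0$. Hence $w^*=U_k$.

We now show that the vector $u$ of the statement is small. In operator norm, $\|\widetilde W-W\|\le\zeta:=2n^{-11}$. Put $E=\mathrm{Diag}(u)+2\zeta I$. The assumption on $u$ implies

$$S:=W+\frac nkI+E\succeq0 .$$

We have $SA=EA$, and $\|S\|\le\operatorname{tr}S\le n^2$ for large $n$. As the rows of $A$ are unit vectors, $\operatorname{tr}(A^tSA)=\operatorname{tr}E=2\zeta n$. Therefore

$$\sum_iE_{ii}^2=\operatorname{tr}(A^tS^2A)\le\|S\|\operatorname{tr}(A^tSA)\le4n^{-8}.$$

It follows that $\|\widetilde W+\mathrm{Diag}(u)-W\|=O(n^{-4})$, and every eigenvalue moves by $O(n^{-4})$.

By the theorem of Davis and Kahan [5], the projection on the first $k$ eigenvectors moves by at most a constant times the norm of the perturbation divided by the gap $\lambda_{k+1}-\lambda_k=n/k$. This is $O(n^{-5})$, so $d_k^2$ moves by $O(n^{-4})$. Since all $d_j^2\le n$, the bound $U_k$ moves by $O(n^{-3})$. Cut weights move by $O(n^{-10})$. $\square$

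*Proof of Proposition 1.1.* We may assume $\varepsilon\le1/2$. Choose $\eta$ with

$$(1+5\eta)(k-1-\varepsilon)\le k-1-\varepsilon/2 .$$

Given any $q$ and an instance of Max-$q$-SAT, take $A$ from Proposition 3.1. Since $\mu_1\to\infty$, knowing $\nu(A)^2$ up to $O(1)$ determines OPT for large $N$.

For (i) and (ii), round the entries of $A$ with error $n^{-12}$. This changes $\nu^2$ by $o(1)$. As all singular values of $A$ equal $\sqrt{n/k}$, it changes the squared distance $n-\frac kn\nu^2$ by $o(1/n)$. Since $\nu\le n$, an answer to either problem gives $\nu(A)^2$ up to $O(1)$.

For (iii), take nonnegative integer weights within $2$ of $n^{12}(1-\langle a_i,a_j\rangle)$. Writing them down takes time $n^{2+o(1)}$, which is $O(n^{k-1-\varepsilon})$ for $k\ge4$. After division by $n^{12}$ all weights are at most $3$, and Proposition 4.1 applies. Again either answer gives $\nu(A)^2$ up to $O(1)$.

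In each case Max-$q$-SAT would be solved in time $O\big(2^{(1-\varepsilon/(2k-2))N}\big)$ for every $q$, contradicting (H). $\square$

Ben-Ameur and Neto also proposed replacing the distances by approximations. For fixed $k$, the attainable running times for (2) can be described as follows.

**Proposition 4.2.** *Fix $k\ge3$, $a\ge1$ and $b\ge0$. Consider the problem of computing $\nu(A)$ with relative error $\alpha$, where $\alpha\in(0,1)$ is part of the input.*

*(i) If $a+2b\ge k-1$, then $O(n^a\alpha^{-b}\log n)$ arithmetic operations suffice.*

*(ii) If $a+2b<k-1$ and (H) holds, then no algorithm runs in time $O(n^a\alpha^{-b})$, even for entries of $O(\log n)$ bits.*

*Proof.* For (ii), take $\alpha=n^{-2}$ in Proposition 1.1(i).

Part (i) is a standard net argument. Choose $O(\alpha^{-(k-2)/2})$ unit vectors $g\in e_0^\perp$ such that every direction of $e_0^\perp$ makes an angle at most $\sqrt\alpha$ with one of them. For each $g$, project the rows of $A$ on the plane spanned by $e_0$ and $g$. Solve this problem of rank two in $O(n\log n)$ operations by sorting the directions.

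Projection never increases $\nu$. For some $g$, it shortens an optimal vector $A^ty$ by a factor no smaller than $\cos\sqrt\alpha\ge1-\alpha$. Using the faster of this method and exact enumeration takes

$$O\big(n\min(n,\alpha^{-1/2})^{k-2}\log n\big)$$

operations. This is within the claim because $(a-1)+2b\ge k-2$. $\square$

## 5 Quadratic forms of large rank

For rank at most $\gamma n$, with $\gamma<1/2$, the arrangement has at most $2(e/\gamma)^{\gamma n}$ cells. They can be visited in polynomial time per cell [9]. Under SETH the logarithm of this running time is asymptotically optimal as $\gamma\to0$.

**Proposition 5.1.** *Assume SETH. For every $0<\varepsilon<1$ there is $\gamma_0>0$ such that the following holds for every fixed rational $0<\gamma<\gamma_0$. No algorithm maximizes $y^tQy$ over $\{-1,1\}^n$, for rational $Q\succeq0$ of rank at most $\gamma n$, in time $(1/\gamma)^{(1-\varepsilon)\gamma n}$ times a polynomial in the input length.*

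*Proof.* By SETH and the sparsification lemma [14], there are $q$ and $\Delta$ such that $q$-SAT with $m\le\Delta N$ clauses cannot be solved in time $O(2^{(1-\varepsilon/2)N})$. Fix a rational $0<\eta\le\varepsilon/4$, and let $C$ be the constant of Proposition 2.1. Let $b$ be the largest integer with

$$2(\Delta+1)\,b\,C\,2^{(1+\eta)b}\le1/\gamma .$$

For small $\gamma$ we have $\log_2(1/\gamma)\le(1+2\eta)b$.

Apply Proposition 2.1 with $D=\lceil N/b\rceil$. Together with the coordinate tests $(z_i,S_0)$ we get $M=D+m$ tests $(\ell_j,S_j)$. Some real point passes all of them exactly when the formula is satisfiable. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ on $\{(\ell_j(z))_j:z\in\mathbb R^D\}$. It is rational and has rank $D$.

Put $f_j(t)=t^2$ for $t\in S_j$ and $f_j(t)=t^2+1$ for the other integers $t$. The increments of $f_j$ are nondecreasing. For $x\in\{0,1\}^{M\times H}$ let $t_j=\sum_ix_{ji}$, and consider

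$$\|\Pi t\|^2-\sum_{j=1}^M\Big(f_j(0)+\sum_{i=1}^Hx_{ji}\big(f_j(i)-f_j(i-1)\big)\Big). \tag{8}$$

For given $t$, the best $x$ sets the first $t_j$ entries of row $j$ to one. The value of (8) is then

$$-\|t-\Pi t\|^2-|\{j:t_j\notin S_j\}| .$$

So the maximum is $0$ if the formula is satisfiable. Otherwise it is at most $-1/g$, where $g$ is a common denominator of the entries of $\Pi$, of polynomial length.

In sign variables, (8) reads $y^tQ_0y+c^ty+c_0$ with $Q_0\succeq0$ of rank at most $D$. Add a variable $y_0$ and consider

$$y^tQ_0y+\Big(Ry_0+\frac{c^ty}{2R}\Big)^2 .$$

By symmetry we may take $y_0=1$. For an integer $R$ with $R^2>g\|c\|_1^2$, this form differs from (8) by the constant $R^2-c_0$ and an error smaller than $1/(4g)$. Its maximum therefore decides satisfiability.

The form has rank at most $D+1$ and has $MH+1\le(D+1)/\gamma$ variables. Add unused variables to reach $n=\lceil(D+1)/\gamma\rceil$. Then $\gamma n\le N/b+3$. The assumed algorithm would decide the formula in time $2^{(1-\varepsilon)(1+2\eta)N}\mathrm{poly}(N)=O(2^{(1-\varepsilon/2)N})$, a contradiction. $\square$

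## 6 Other problems on arrangements

For fixed $D\ge2$, each problem below is solved in $O(n^D)$ arithmetic operations by constructing an arrangement [7]. In the plane, the first is one of the 3SUM-hard problems of [11]. Input objects may be repeated.

**Proposition 6.1.** *Assume SETH, and fix $D\ge2$ and $\varepsilon>0$. None of the following can be done in time $O(n^{D-\varepsilon})$, even for rational data of $O(\log n)$ bits.*

*(a) Decide whether $n$ closed slabs cover a given box of $\mathbb R^D$.*

*(b) Find a point lying on as many as possible of $n$ hyperplanes of $\mathbb R^D$.*

*(c) Satisfy as many as possible of $n$ linear inequalities in $D$ variables.*

*(d) Given $n$ points of $\mathbb R^D$ labelled by signs, find an affine function having the prescribed strict sign at as many of them as possible.*

*(e) Given $n$ points of $\mathbb R^{D+1}$, compute the least number of them in a closed halfspace whose boundary contains the origin (the halfspace depth of the origin).*

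*Proof.* Apply Proposition 2.1 to an instance of $q$-SAT, add the coordinate tests, and translate the encoding by $\mathbf 1$. We get $M=D+m$ tests whose sets consist of positive integers. Let $Z$ be the total size of these sets.

Put $r=1/(2+2qC)$, and say that $z\in\mathbb R^D$ *nearly passes* $(\ell,S)$ if $|\ell(z)-t|<r$ for some $t\in S$. Such a $t$ is unique. If $z$ nearly passes all tests, then the nearest integer point passes them all. So such a $z$ exists exactly when the formula is satisfiable.

(a) Take the box $[0,H+1]^D$. The points of the box that do not nearly pass $(\ell,S)$ are cut out by at most $|S|+1$ closed slabs. All these slabs cover the box exactly when the formula is unsatisfiable.

(b) Take the hyperplane $\ell(z)=t$ for each test $(\ell,S)$ and each $t\in S$. Some point lies on $M$ of them exactly when the formula is satisfiable.

(c) Replace each of these equations by two opposite inequalities. A point lying on $j$ of the hyperplanes satisfies $Z+j$ inequalities.

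(d), (e) For each test and each $t\in S$, take the two inequalities

$$\ell(z)>(t-r)z_0,\qquad\ell(z)<(t+r)z_0$$

in the unknowns $(z_0,z)$. Both hold exactly when $z_0>0$ and $|\ell(z/z_0)-t|<r$. When $z_0>0$, at least one holds. Thus $Z+M$ of the inequalities can hold together exactly when the formula is satisfiable.

These inequalities prescribe the sign of $p\mapsto\langle z,p\rangle-z_0$ at the points $\ell/(t\mp r)$, which gives (d). They also ask that $2Z$ given vectors of $\mathbb R^{D+1}$ lie in an open halfspace through the origin. Passing to the complementary halfspace gives (e).

In all cases $n\le2^{(1+\eta)N/D}\mathrm{poly}(N)$. Choosing $\eta$ small in terms of $\varepsilon$ and $D$, and letting $q$ be arbitrary, contradicts SETH. $\square$

## 7 Perspectives

Under (H), the degree of the polynomial needed to compute the spectral bound $U_k$ is $k-1$ for every $k\ge4$. This remains so for nonnegative weights and an optimal diagonal. Any improvement of the exponent for a single such $k$ would refute SETH.

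The hard graphs have polynomially large weights and highly structured eigenvectors. It would be interesting to know whether unweighted or randomly perturbed graphs are easier. Also, the number of linear forms in our encoding grows as $\varepsilon\to0$. The method therefore says nothing about deciding whether $D+1$ hyperplanes of $\mathbb R^D$ share a point, the basic degeneracy problem of [8].
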